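# The Error Staircase of Weakly Normalized Spectral Partitioning on Power-Law Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coja-Oghlan, Goerdt and Lanka recover a planted partition in a random graph with given expected degrees $w_u$ after dividing each adjacency entry $a_{uv}$ by $w_uw_v$. We ask how far this normalization can be weakened, and divide by $(w_uw_v)^\gamma$ without deleting vertices. Our graphs have two symmetric, assortative classes and a power law of exponent $2<\beta<3$ with a polynomial cutoff. We take $0\le\gamma<(3-\beta)/2$ and work in a range where the two planted eigenvalues exceed all others by a polynomial factor.

In this range the leading eigenvectors converge in norm to the planted ones. Nevertheless, the fraction of vertices misclassified by the sign of the second eigenvector is a step function of the degree exponent. We determine all its jumps and its exact value between them. No line through the origin of the spectral embedding does better. For $\gamma\le 5/2-\beta$ there are infinitely many steps, and they rise to $1/2$.

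For $\gamma<5/2-\beta$ and bounded or subpolynomial average degree, every line in the embedding is asymptotically no better than a random guess. Thus each exponent $0\le\gamma<1/2$ fails completely on some power law, however large the constant average degree is.

## 1 Introduction

We begin with the graphs on which our lower bounds hold. They form a subfamily of the model of [4]. Earlier work is discussed in Subsection 1.2.

### 1.1 The model

Fix $2<\beta<3$ and $0<\theta<1$, and put $\alpha=\beta-2$. Let $n$ be even and $V=\{1,\dots,n\}$. Two further parameters may depend on $n$: the minimum expected degree $d$, and the ratio $T$ of the maximum to the minimum expected degree. For $1\le i\le n/2$ set
$$\sigma_{2i-1}=+1,\qquad \sigma_{2i}=-1,\qquad t_{2i-1}=t_{2i}=\min\{T,(n/2i)^{1/(\beta-1)}\}.$$
The labels $\sigma_u$ define the planted partition. Let $w_u=d\,t_u$, and let $\overline w$ be the mean of the $w_u$. The graph $G$ contains each edge $\{u,v\}$, loops included, independently with probability
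$$p_{uv}=(1+\theta\sigma_u\sigma_v)\cdot\frac{w_uw_v}{\overline w\,n}.$$
The expected degree of $u$ is exactly $w_u$.

We also fix a normalization exponent $\gamma$. Unless stated otherwise, the following restrictions hold for some constant $\eta>0$.

1. $d\ge1$, $T\ge n^\eta$ and $4dT^2\le n$.
2. $0\le\gamma<(3-\beta)/2$.
3. $d\ge T^{2\beta+2\gamma-5+\eta}$.

The first restriction gives $p_{uv}\le1/2$. The third gives a spectral gap, and for $\gamma<5/2-\beta$ it is automatic when $\eta$ is small.

Let $N=\sum_vt_v$, and let $\nu(v)=t_v/N$ be the size-biased distribution on $V$. The next lemma is proved in Subsection 2.2.

**Lemma 1.**

1. *We have $N=\Theta(n)$ and $\nu(t\ge s)=\Theta(s^{-\alpha})$ for $1\le s\le T$. If $1\le s=o(T)$, then $\nu(t\ge s)\sim s^{-\alpha}$.*
2. *For fixed $e>\alpha$ we have $\mathbf E_\nu[t^e;\,t\le s]=O(s^{e-\alpha})$ and $\mathbf E_\nu[t^e]=\Theta(T^{e-\alpha})$.*
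3. *For fixed $0<r<1$ let $\Psi_r(\xi)=\mathbf E_\nu[1-\exp(-\xi t^{\alpha/r})]$. Then $\Psi_r(\xi)=O(\xi^r)$ for all $\xi>0$. If $\xi\to0$ and $\xi^rT^\alpha\to\infty$, then $\Psi_r(\xi)\sim\Gamma(1-r)\xi^r$.*

In particular $\overline w=\Theta(d)$. Hence our graphs satisfy the assumptions of [4] once $d$ exceeds a constant, and the algorithm given there misclassifies only $O(n\log d/d)$ vertices.

### 1.2 Motivation and related literature

Dasgupta, Hopcroft and McSherry [5] normalize with the exponent $\gamma=1/2$ and need polylogarithmic degrees. Coja-Oghlan, Goerdt and Lanka [4] use $\gamma=1$, delete a few atypical vertices, and reach bounded degrees. The usual argument for normalizing is that stars around high-degree vertices take over the top of the spectrum [16]. Gulikers, Lelarge and Massoulié [8, Theorem 4.1] give a planted partition model in which this happens.

That argument says nothing when the planted eigenvalues dominate the stars. They do so for the heaviest tails: for $\beta<5/2$ the largest adjacency eigenvalue is a global quantity [3]. One might therefore hope that little or no normalization is needed there.

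Sufficient conditions for clustering with the raw adjacency matrix are given by Jin [10], by Lei and Rinaldo [13], and recently by Liu, Wang and Wang [14]. Different exponents have been compared through variances [20], detectability in dense graphs [21], entrywise signal-to-noise ratios [11], and Gaussian limits of eigenvector entries [17]. In particular, Ke and Wang [11] single out $\gamma=1/2$. Zhang [23] finds the exact error exponent of spectral clustering in the ordinary block model.

In our regime the entries have no Gaussian limit, and the error does not tend to zero although the spectral gap is polynomial. To our knowledge, neither the limiting errors below nor the complete failure in the presence of such a gap appears in the literature.

Several tools are borrowed. Doubly exponential growth of neighbourhoods is known from [6, 9], and the Poisson tree coupling from [15]. Our nested stable laws are of the kind found in Ruelle's cascades [19]. The first step of the staircase amounts to Lamperti's law for a ratio of stable variables [12]. Removing an edge to gain independence is a variant of the leave-one-out method of [1]. That paper approximates an eigenvector by one step of power iteration from the planted vector. Here one step is not enough, and the number of steps needed determines the error.

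### 1.3 Techniques and results

Our bounds concern the following family of algorithms.

**Algorithm 2.**

Input: The adjacency matrix $(a_{uv})$ of $G$ and the expected degrees.

Output: A partition $S$, $V\setminus S$.

1. Form $M=(m_{uv})$ with $m_{uv}=a_{uv}\,(d^2/(w_uw_v))^\gamma=a_{uv}(t_ut_v)^{-\gamma}$.
2. Compute eigenvectors $x_1,x_2$ for the two eigenvalues of $M$ of largest absolute value.
3. Choose $c_0$ and $(c_1,c_2)\ne0$ by any rule, and let $S=\{u: c_1x_1(u)+c_2x_2(u)>c_0\}$.

The rule in Step 3 may even know the planted partition. It covers 2-means on the points $(x_1(u),x_2(u))$ and the rounding used in [4]. The case $c_0=0$ covers the sign of $x_2$, and thresholds on the ratio $x_2/x_1$ as in SCORE [10].

We measure success by the *overlap*
$$\operatorname{ov}(S)=\frac2n\Big|\sum_{u\in S}\sigma_u\Big|.$$
With the better naming of the two sides, the misclassified fraction is $(1-\operatorname{ov}(S))/2$.

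Put $a_0=\kappa_0=1$. For $j\ge1$ define $\rho_j$, $a_j$ and $\kappa_j\in(0,1)$ by
$$\rho_j=\frac{(1-\alpha)\alpha^j}{1-\alpha^j},\qquad a_j=\frac{\alpha\,a_{j-1}}{1-2\gamma a_{j-1}},\qquad \tan\frac{\pi a_j\kappa_j}{2}=\theta\tan\frac{\pi a_j\kappa_{j-1}}2. \tag{1}$$
By restriction 2, the ratios $r_j=a_j/a_{j-1}$ satisfy $r_j\le a_1<1$. The $\kappa_j$ decrease strictly, and convexity of the tangent gives $\kappa_j\ge\theta^j$.

**Theorem 3.** *Assume restrictions 1–3. Fix $j\ge1$, and suppose that $d/T^{\rho_{j+1}}\to\infty$ and $d/T^{\rho_j}\to0$. Then with high probability the following hold.*

1. *The set $\{u:x_2(u)>0\}$ has overlap $\kappa_j+o(1)$.*
2. *Every output of Algorithm 2 with $c_0=0$ has overlap at most $\kappa_j+o(1)$.*
3. *Every output has overlap at most $\overline\kappa_j+o(1)$, for a constant $\overline\kappa_j<1$. Moreover $\kappa_j\le\overline\kappa_j\le C\theta^j$ with $C=C(\beta,\gamma,\theta)$.*

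Part of the first step is always compatible with restriction 3, and all steps are if $\gamma\le5/2-\beta$. The positions of the jumps do not depend on $\gamma$ or $\theta$. For example, the raw adjacency matrix with $\beta=5/2$ and $\theta=1/2$ gives the following rounded values.

| Minimum expected degree | Fraction misclassified by the sign of $x_2$ |
|---|---|
| $T^{1/6}\ll d\ll T^{1/2}$ | 0.205 |
| $T^{1/14}\ll d\ll T^{1/6}$ | 0.350 |
| $T^{1/30}\ll d\ll T^{1/14}$ | 0.425 |
| $T^{1/62}\ll d\ll T^{1/30}$ | 0.463 |

The sparse graphs for which [4] was designed lie beyond all these steps.

**Theorem 4.** *Assume restriction 1. Let $0\le\gamma<5/2-\beta$ and $d=n^{o(1)}$, where constant $d$ is allowed. Then with high probability every output of Algorithm 2 has overlap $o(1)$.*

For any $0\le\gamma<1/2$ we can choose $2<\beta<5/2-\gamma$. So no exponent below that of [5] works on all power laws.

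Two routine observations, proved at the end of Subsection 5.1, show where the failure stops. The sign of $x_2$ has overlap $1-o(1)$ if restrictions 1–3 hold and $d/T^{\rho_1}\to\infty$. The same is true if restriction 1 holds, $(3-\beta)/2\le\gamma\le1$ and $d\ge T^{\max\{1-2\gamma,0\}+\eta}$.

We do not treat the windows $d=\Theta(T^{\rho_j})$, nor algorithms that delete vertices or repair the partition afterwards.

Section 2 states our description of the eigenvector entries, Theorem 7. Section 3 derives Theorems 3 and 4 from it, and Sections 4 and 5 supply the remaining proofs.

## 2 Basic facts

### 2.1 Notation

1. $\|\cdot\|$ is the Euclidean or operator norm. The vector $y_{|I}$ agrees with $y$ on $I$ and is zero elsewhere. The submatrix of $\Delta$ with rows in $I$ is $\Delta_{I\times V}$.
2. $c$ and $C$ are positive constants independent of $n$. We write $Z=O_P(b)$ if $Z/b$ is tight, and $Z=o_P(b)$ if $Z/b\to0$ in probability.
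3. $p=(1+\theta)/2$, $q=(1-\theta)/2$, $g=2\gamma$ and $h=1-g$. Restriction 2 gives $\alpha<h\le1$.
4. $\varepsilon^2=T^{2\alpha-h}/d$. Restriction 3 says that $\varepsilon^2\le T^{-\eta}$.
5. $f(s)=(ds)^{1/\alpha}$, $T_0=T$ and $T_{i+1}=T_i^\alpha/d$. Thus $f(T_{i+1})=T_i$, and for $i\ge1$
$$T_i=(T^{\rho_i}/d)^{(1-\alpha^i)/(1-\alpha)}. \tag{2}$$
6. $y_1(v)=t_v^{1-\gamma}$ and $y_2(v)=\sigma_vt_v^{1-\gamma}$.

The vectors $y_1,y_2$ are orthogonal, and $\mathbf E[M]=\frac dN(y_1y_1^t+\theta y_2y_2^t)$. The nonzero eigenvalues of this matrix are $\Lambda_1=\Lambda$ and $\Lambda_2=\theta\Lambda$, where by Lemma 1
$$\Lambda=\frac dN\|y_1\|^2=\Theta(dT^{h-\alpha}),\qquad dT^h=\Theta(\varepsilon^2\Lambda^2),\qquad T^\alpha=\Theta(\varepsilon^2\Lambda). \tag{3}$$
We scale $x_i$ so that $\|x_i\|=\|y_i\|$ and $x_i^ty_i\ge0$, and denote its eigenvalue by $\lambda_i$.

### 2.2 Proof of Lemma 1

For $1\le s\le T$, exactly $2\lfloor ns^{-1-\alpha}/2\rfloor$ vertices have $t_v\ge s$. Since $T^{1+\alpha}=o(n)$, integration gives, uniformly in $s$,
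$$\sum_{v:\,t_v\ge s}t_v=(1+o(1))\cdot\frac n\alpha\big((1+\alpha)s^{-\alpha}-T^{-\alpha}\big).$$
This is the first item. The second follows by summing over dyadic ranges. For the third, write
$$\Psi_r(\xi)=\int_0^\infty \mathrm e^{-x}\,\nu\big(t\ge(x/\xi)^{r/\alpha}\big)\,\mathrm dx,$$
and use the first item and dominated convergence. □

### 2.3 The idea of the lower bound

A vertex with $t_v\gg T_1$ has many neighbours of weight about $T$, and its eigenvector entries are typically reliable. A lighter vertex inherits its entries from its few heaviest neighbours, whose weights are about $f(t_v)$. Under the assumptions of Theorem 3, a typical vertex needs $j$ such steps to reach reliable vertices. Each step is dominated by a few edges, so the noise on these edges does not average out.

To make this precise we use a random tree whose individuals have types in $V$. The type $u$ of the root is uniform. Independently for each $v$, an individual of type $b$ has $\mathrm{Poisson}(p_{bv})$ children of type $v$. Individuals carry the weight $t$ and label $\sigma$ of their type.

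Let $L_\ell$ be generation $\ell$. Let $\pi_b$ be the product of $t_a^{-g}$ over the path from the root to $b$, both ends included. Put
$$W_\ell=\sum_{b\in L_\ell}t_b,\qquad Y_\ell=\sum_{b\in L_\ell}t_b\pi_b .$$

We treat the two theorems together.

* In *Case A* the assumptions of Theorem 3 hold, $k=j$ and $\ell_0=0$.
* In *Case B* the assumptions of Theorem 4 hold and $k\ge1$ is any constant. Here $\ell_0$ is the first $\ell$ with $W_\ell=0$ or $W_\ell>T_{k+1}$.

Put $J=\ell_0+k$. The tree up to generation $\ell_0$ is called the *stem*.

**Definition 5.** *A sequence of stems, one for each $n$, is* regular *if $J\le\log n$, $s_0:=W_{\ell_0}>0$, and there are $\Pi>0$ and $R\ge1$ such that*

1. *$\pi_b\ge\Pi$ for all $b\in L_{\ell_0}$, and $Y_{\ell_0}\le Rs_0\Pi$;*
2. *for every constant $C$,*
$$R^C\Big(\varepsilon+\frac1{ds_0}+\frac{T_{k+1}}{s_0}+\frac{s_0}{T_k}\Big)\to0 .$$

**Lemma 6.** *In both cases there are sets $\mathcal S_n$ of stems such that every sequence chosen from them is regular. With high probability either the stem lies in $\mathcal S_n$, or $W_{\ell_0}=0$ and $J\le\log n$.*

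The proof is in Subsection 5.2. Limit statements proved for all regular sequences hold uniformly over $\mathcal S_n$.

For $0\le i\le k$ define
$$X_i^\pm=\sum_{b\in L_{\ell_0+i},\ \sigma_b=\pm1}t_b\,\pi_b^{a_{k-i}},\qquad X_i=X_i^++X_i^- .$$
Their normalizing constants are
$$B_0=X_0,\qquad B_{i+1}=\big(\Gamma(1-r_{k-i})\,d\,B_i\big)^{1/r_{k-i}}.$$
These depend only on the stem, and not on its labels. Our approximation to the entries at the root, and its scale, are
$$\tilde x_1=t_u^\gamma\Lambda_1^{-J}(X_k^++X_k^-),\qquad \tilde x_2=t_u^\gamma\Lambda_2^{-J}(X_k^+-X_k^-),\qquad e_i=t_u^\gamma\Lambda_i^{-J}X_k. \tag{4}$$

The limit is described by a Markov chain. For $0\le\omega\le1$ start at $(P_0,Q_0)=(\omega,1-\omega)$. With $r=r_{k-i}$, set
$$P_{i+1}=(pP_i+qQ_i)^{1/r}Z_i^+,\qquad Q_{i+1}=(qP_i+pQ_i)^{1/r}Z_i^- . \tag{5}$$
The $Z_i^\pm$ are independent positive stable variables with Laplace transform $\exp(-\xi^r)$. Let $\mathcal L_{k,\omega}$ be the law of $(P_k,Q_k)$.

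**Theorem 7.** *In Cases A and B the following hold.*

1. *Condition on a regular sequence of stems with $X_0^+/X_0\to\omega$. Then $(X_k^+,X_k^-)/B_k$ converges in law to $\mathcal L_{k,\omega}$.*
2. *Fix $m$, and draw $m$ uniform vertices independently of each other and of $G$. They can be coupled with $m$ independent trees rooted at them so that, for some $\chi_n\to0$, with high probability each root $u$ and its tree satisfy*
$$|x_i(u)-\tilde x_i|\le\chi_ne_i\qquad(i=1,2).$$

## 3 Proof of Theorems 3 and 4

We use three classical results.

**Fact 8.**

1. *[22] Fix a dimension. Empirical frequencies of independent samples converge to probabilities uniformly over intersections of boundedly many halfspaces. The rate does not depend on the distribution.*
2. *[18] Weak convergence to an absolutely continuous law on $\mathbb R^2$ is uniform over convex sets.*
3. *[7] If $Z$ has no atoms, then*
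$$\mathbf{Pr}[Z>c_0]=\frac12+\frac1\pi\int_0^\infty\operatorname{Im}\big(\mathrm e^{-\mathrm isc_0}\,\mathbf E[\mathrm e^{\mathrm isZ}]\big)\frac{\mathrm ds}s .$$

**Lemma 9.** *Let $H$ be an open halfplane.*

1. *$\mathcal L_{k,\omega}$ has a density that is positive on $(0,\infty)^2$.*
2. *If the boundary of $H$ contains the origin, then $|\mathcal L_{k,1}(H)-\mathcal L_{k,0}(H)|\le\kappa_k$. Equality holds for $H=\{P>Q\}$.*
3. *For all $H$ and $\omega$ we have $|\mathcal L_{k,\omega}(H)-\mathcal L_{k,1-\omega}(H)|\le C\theta^k$, with $C$ independent of $k$.*

*Proof.* Positive stable laws have positive densities on $(0,\infty)$. The last step of (5) therefore gives the first item.

Let $H=\{c^+P+c^-Q>c_0\}$. Using principal powers, define
$$\xi_0^\pm=-\mathrm ic^\pm,\qquad \xi_i^\pm=p\,(\xi_{i-1}^\pm)^{r_i}+q\,(\xi_{i-1}^\mp)^{r_i}.$$
For $i\ge1$ these numbers are nonzero, and their arguments lie in $[-\pi a_i/2,\pi a_i/2]$. Integrating out the steps of (5) from last to first gives, for $s>0$,
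$$\mathbf E\big[\mathrm e^{\mathrm is(c^+P_k+c^-Q_k)}\big]=\exp(-s^{a_k}\zeta_\omega),\qquad \zeta_\omega=\omega\xi_k^++(1-\omega)\xi_k^- . \tag{6}$$

Suppose first that $c_0=0$. By Fact 8,
$$\mathcal L_{k,\omega}(H)=\frac12-\frac{\arg\zeta_\omega}{\pi a_k}.$$
Let $2\varphi_i$ be the angle between $\xi_i^+$ and $\xi_i^-$. The difference in item 2 is then $2\varphi_k/(\pi a_k)$. If one of $c^\pm$ vanishes, then $\varphi_i=0$ for all $i\ge1$.

Otherwise put $A_\pm=(\xi_{i-1}^\pm)^{r_i}$. The angle between these numbers is $2\psi$, where $\psi=r_i\varphi_{i-1}<\pi/2$. We have
$$\xi_i^+\overline{\xi_i^-}=pq\,(|A_+|^2+|A_-|^2)+p^2A_+\overline{A_-}+q^2\overline{A_+}A_- .$$
Divide by $|A_+||A_-|$. The imaginary part then has absolute value $\theta\sin2\psi$. The real part is at least $2pq+(p^2+q^2)\cos2\psi$, with equality if $|A_+|=|A_-|$. So the angle is largest for equal moduli, which gives
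$$\tan\varphi_i\le\theta\tan(r_i\varphi_{i-1}).$$
As $\varphi_0\le\pi/2$, induction and (1) yield $\varphi_i\le\pi a_i\kappa_i/2$. For $c^+=-c^-$ the numbers $\xi_i^\pm$ are conjugate, so equality holds at every step. This proves item 2.

For item 3 let $\mu_i=\min_\pm\operatorname{Re}\xi_i^\pm$ and $D_i=|\xi_i^+-\xi_i^-|/\mu_i$. The definition gives $D_1\le\theta/(q\cos(\pi a_1/2))$.

Let $i\ge2$ and $r=r_i$. Integrating the derivative of $\xi^r$ along a segment gives
$$|\xi_i^+-\xi_i^-|\le\theta r\mu_{i-1}^{r-1}|\xi_{i-1}^+-\xi_{i-1}^-|.$$
Concavity of $\log\cos$ gives $\operatorname{Re}(\xi^r)\ge(\operatorname{Re}\xi)^r$, so $\mu_i\ge\mu_{i-1}^r$. Hence $D_i\le\theta r_iD_{i-1}$, and $D_k\le Ca_k\theta^k$.

By (6) and Fact 8, the difference in item 3 is at most
$$\frac1{\pi a_k}\int_0^\infty\big|\mathrm e^{-s\zeta_\omega}-\mathrm e^{-s\zeta_{1-\omega}}\big|\frac{\mathrm ds}s\le\frac{|\xi_k^+-\xi_k^-|}{\pi a_k}\int_0^\infty \mathrm e^{-s\mu_k}\,\mathrm ds=\frac{D_k}{\pi a_k}.\qquad\square$$

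The next lemma handles all lines simultaneously, so the line may depend on $G$. Write $x(u)=(x_1(u),x_2(u))$, and define on the tree
$$b_n(H)=\mathbf{Pr}[\tilde x\in H\mid\sigma_u=1]-\mathbf{Pr}[\tilde x\in H\mid\sigma_u=-1].$$

**Lemma 10.** *With the supremum taken over open halfplanes,*
$$\sup_H\Big|\frac2n\sum_{u:\,x(u)\in H}\sigma_u-b_n(H)\Big|=o_P(1).$$

*Proof.* Fix $\chi>0$, and sample $m$ vertices as in Theorem 7. Apply Fact 8 conditionally on $G$. For large $m$, with probability at least $1-\chi$, the average over $V$ is within $\chi$ of the sample average for all $H$.

Let $H=\{c_1x_1+c_2x_2>c_0\}$. On the event of Theorem 7, replacing $x(u)$ by $\tilde x$ changes membership in $H$ only if
$$-\chi_n(|c_1|e_1+|c_2|e_2)\le c_0-c_1\tilde x_1-c_2\tilde x_2<\chi_n(|c_1|e_1+|c_2|e_2). \tag{7}$$
This is impossible when $X_k=0$. Given a stem in $\mathcal S_n$, it forces $(X_k^+,X_k^-)/B_k$ to lie within distance $\chi_nX_k/B_k$ of a fixed line. Pass to subsequences on which $X_0^+/X_0$ converges. Then Theorem 7, Lemma 9 and Fact 8 show that (7) has probability $o(1)$, uniformly in $H$ and in the stem.

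The $m$ vectors $(\sigma_u,\tilde x_1,\tilde x_2,e_1,e_2)$ are independent, and (7) is an intersection of two halfspaces. We apply Fact 8 to these vectors. With probability at least $1-\chi$, for all $H$, at most $(\chi+o(1))m$ samples satisfy (7), and the sample average formed with $\tilde x$ is within $\chi$ of $b_n(H)$. Since $\chi$ was arbitrary, the lemma follows. □

*Proof of Theorem 3.* In Case A the stem is the root. Thus $X_0^+/X_0$ is $1$ or $0$, according to its label. Given $t_u$, (4) is an invertible linear map that does not depend on this label. It preserves halfplanes and lines through the origin, and it turns $\{\tilde x_2>0\}$ into $\{X_k^+>X_k^-\}$.

Items 1 and 2 now follow from Theorem 7, Fact 8 and Lemmas 9 and 10. So does the bound in item 3, with
$$\overline\kappa_j=\sup_H|\mathcal L_{j,1}(H)-\mathcal L_{j,0}(H)|.$$
Lemma 9 gives $\kappa_j\le\overline\kappa_j\le C\theta^j$. Both laws have positive densities on the same set, so their total variation distance is below $1$. Hence $\overline\kappa_j<1$. □

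*Proof of Theorem 4.* Fix $k$ and use Case B. Exchanging the types $2i-1$ and $2i$ for all $i$ preserves the law of the stem. It flips $\sigma_u$, keeps $t_u$, $J$ and $B_k$, and replaces $X_0^+/X_0$ by $1-X_0^+/X_0$.

Pair each stem with its image. Pairs with $W_{\ell_0}=0$ have $\tilde x=0$ and contribute nothing to $b_n(H)$. For the other pairs we use Lemma 6, Theorem 7, Fact 8 and item 3 of Lemma 9. This gives $\sup_H|b_n(H)|\le C\theta^k+o(1)$.

By Lemma 10, the largest overlap of any output is at most $C\theta^k+o_P(1)$. This overlap does not depend on $k$, and $k$ was arbitrary. □

## 4 Proof of Theorem 7: The entries at a typical vertex

### 4.1 The first item of Theorem 7

Given generation $\ell$, the weights in the next generation form a Poisson process. Its intensity is $dW_\ell$ times the law of $t$ under $\nu$. For $e\in\{h,1\}$, Markov's inequality and Lemma 1 give
$$\mathbf{Pr}\Big[\sum_{v\in L_{\ell+1}}t_v^e>s^e\ \Big|\ L_\ell\Big]\le dW_\ell\big(\nu(t>s)+s^{-e}\mathbf E_\nu[t^e;t\le s]\big)\le C\Big(\frac{f(W_\ell)}s\Big)^\alpha. \tag{8}$$

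Condition on a regular sequence of stems. Put
$$s_{i+1}=f(s_i),\qquad \Pi_0=\Pi,\qquad \Pi_{i+1}=\Pi_is_{i+1}^{-g}.$$
Since $f$ is a constant times a power, regularity gives
$$R^C(T_1/s_k+s_k/T)\to0\quad\text{for every }C. \tag{9}$$
We claim that for $0\le i\le k$
$$W_{\ell_0+i}=O_P(s_i),\qquad \max_{b\in L_{\ell_0+i}}\Pi_i/\pi_b=O_P(1),\qquad Y_{\ell_0+i}=O_P(Rs_i\Pi_i). \tag{10}$$

The first bound follows from (8). It implies the second, because no weight exceeds the total weight of its generation.

For the third, fix a large $K$. By the first bound we may disregard children of weight above $Ks_{i+1}$. The conditional expected contribution of the other children to $Y_{\ell_0+i+1}$ is at most $CdY_{\ell_0+i}(Ks_{i+1})^{h-\alpha}$. Since $ds_i=s_{i+1}^\alpha$ and $s_{i+1}^h\Pi_i=s_{i+1}\Pi_{i+1}$, induction proves (10).

Now consider the step from $i$ to $i+1$. Abbreviate $a=a_{k-i-1}$, $r=r_{k-i}$ and $a'=ar=a_{k-i}<1$. By (1) we have $1-ga=\alpha/r$, and therefore $(ds_i\Pi_i^{a'})^{1/r}=s_{i+1}\Pi_{i+1}^a$. Starting from Definition 5, induction gives
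$$s_i\Pi_i^{a_{k-i}}\le B_i\le(2R)^Cs_i\Pi_i^{a_{k-i}}\qquad(0\le i\le k). \tag{11}$$

A child $v$ of $b$ contributes $\pi_b^at_v^{\alpha/r}$ to $X_{i+1}$. Given the preceding generations, $X_{i+1}^+$ and $X_{i+1}^-$ are independent. For fixed $\xi>0$ their conditional Laplace transforms satisfy
$$-\log\mathbf E\big[\mathrm e^{-\xi X_{i+1}^\pm/B_{i+1}}\big]=d\sum_{b\in L_{\ell_0+i}}\frac{1\pm\theta\sigma_b}2\,t_b\,\Psi_r(\xi_b),\qquad \xi_b^r=\frac{\xi^r\pi_b^{a'}}{\Gamma(1-r)\,dB_i}. \tag{12}$$

We check the two conditions in item 3 of Lemma 1. By (10) and (11), uniformly in $b$,
$$(\xi_b^rT^\alpha)^{-1}=O_P\big(R^C(s_{i+1}/T)^\alpha\big),$$
which is $o_P(1)$ by (9).

Call $b$ exceptional if $\pi_b>\Pi_i\sqrt{ds_i}$. For all other $b$, (11) gives $\xi_b^r\le C(ds_i)^{-1/2}\to0$. The exceptional individuals contribute to $X_i$ at most
$$Y_{\ell_0+i}\big(\Pi_i\sqrt{ds_i}\big)^{a'-1}=O_P\big(R\,(ds_i)^{-(1-a')/2}\big)\cdot B_i=o_P(B_i).$$
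As $\Psi_r(\xi_b)=O(\xi_b^r)$, they contribute $o_P(1)$ to (12).

By induction $X_i/B_i$ is tight. So (12) equals
$$\xi^r\cdot\frac{pX_i^\pm+qX_i^\mp}{B_i}+o_P(1).$$
This is the transition (5). Induction on $i$ and the continuity theorem for Laplace transforms finish the proof. □

### 4.2 The second item of Theorem 7

Put
$$z_i(v)=t_v^{-\gamma}x_i(v),\qquad \delta_i(v)=t_v^{-\gamma}|x_i(v)-y_i(v)|.$$
The following lemma contains all the spectral information we need. Its proof is in Subsection 5.1.

**Lemma 11.** *There is a class of* good *graphs such that with high probability $G$, and every graph obtained from $G$ by deleting one edge, is good. For large $n$, each good graph satisfies the following for $i=1,2$.*

1. *$\lambda_i=(1+O(\varepsilon))\Lambda_i$, all other eigenvalues are $O(\varepsilon\Lambda)$, and $\|x_i-y_i\|=O(\varepsilon)\|y_i\|$.*
2. *$\sum_vm_{uv}^2\le C\varepsilon^2\Lambda^2$ for every $u$.*
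3. *For every $s\ge1$,*
$$\sum_{v:\,t_v\le s}\nu(v)\delta_i(v)\le Cs^{h-\alpha}\big(\varepsilon+(T_1/s)^{(h-\alpha)/2}\big).$$
4. *If deleting an edge $\{b,v\}$ leaves a good graph, then this deletion changes $z_i(v)$ by at most $C(t_v^{-g}|z_i(b)|+|z_i(v)|)/\Lambda$.*

**The coupling.** Grow each of the $m$ trees to its depth $J$. Abort if this requires expanding a generation with $W_\ell>T_1$, or more than $\log n$ generations of one tree. By Lemma 6, (10) and $s_{k-1}=o(T_1)$, this has probability $o(1)$.

The expanded individuals have total weight at most $W^*=mT_1\log n$. So the number of non-root individuals of type $v$ is dominated by a Poisson variable of mean $2dW^*\nu(v)$. The probability that some type occurs twice among them is at most
$$\sum_v(2dW^*\nu(v))^2=O(T^{1+\alpha}\log^2n/n)=o(1). \tag{13}$$
The type of a root is repeated with probability $O(dW^*/n)=o(1)$.

When expanding an individual of type $b$, we couple its Poisson variables with the edge indicators of the unexposed pairs $\{b,v\}$. Each coupling fails with probability at most $p_{bv}^2$, and (13) bounds the sum of these as well.

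Thus with high probability the trees embed disjointly in $G$. Moreover, the neighbours of each expanded vertex are exactly its parent and its children. From now on we consider one root $u$ and one index $i$, which we omit from $z_i$, $\delta_i$ and $\lambda_i$.

**Unfolding the eigenvector equation.** Let $\pi_b^-=\pi_bt_b^g$. This is the value of $\pi$ at the parent of $b$, and it is $1$ at the root. Put
$$\Sigma_\ell=\sum_{b\in L_\ell}\pi_b^-z(b),\qquad Z_\ell=\sum_{b\in L_\ell}\pi_b^-|z(b)|,\qquad Z_{-1}=0.$$
The eigenvector equation reads $\lambda z(b)=t_b^{-g}\sum_va_{bv}z(v)$. Multiply it by $\pi_b^-$ and sum over $L_\ell$. If $a$ is the parent of $b$, then $\pi_b=\pi_a^-m_{ab}^2$. So item 2 of Lemma 11 gives, for $\ell<J$,
$$|\lambda\Sigma_\ell-\Sigma_{\ell+1}|\le C\varepsilon^2\lambda^2Z_{\ell-1},\qquad \lambda Z_\ell\le Z_{\ell+1}+C\varepsilon^2\lambda^2Z_{\ell-1}.$$
By induction the second inequality yields $\lambda Z_\ell\le(1+O(\varepsilon^2))Z_{\ell+1}$. Since $J\le\log n$, we obtain $\lambda^{J-\ell}Z_\ell\le2Z_J$. Telescoping the first inequality now gives
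$$|\lambda^Jz(u)-\Sigma_J|\le CJ\varepsilon^2Z_J=o(1)\cdot Z_J. \tag{14}$$
If $L_J$ is empty, then $z(u)=0$, as required. We may therefore assume that the stem lies in $\mathcal S_n$.

**The error at the leaves.** Let $F=\sum_{v\in L_J}\pi_v^-\delta(v)$. Then $Z_J\le X_k+F$. Also, $\Sigma_J$ differs by at most $F$ from $X_k^++X_k^-$ if $i=1$, and from $X_k^+-X_k^-$ if $i=2$. Finally $\lambda^J=(1+o(1))\Lambda_i^J$. In view of (4) and (14), it remains to prove that
$$F=o_P(X_k). \tag{15}$$

Let $\delta^{bv}$ be the value of $\delta(v)$ in $G-\{b,v\}$. Let $F'=\sum\pi_b\delta^{bv}$, where the sum is over the tree edges from $b\in L_{J-1}$ to $v\in L_J$. Items 2 and 4 of Lemma 11 give
$$F\le F'+C\varepsilon^2\Lambda Z_{J-1}+CZ_J/\Lambda\le F'+o(1)\cdot(X_k+F).$$
By the first item of Theorem 7, $B_k/X_k=O_P(1)$. So (15) follows once we show that $F'=o_P(B_k)$.

Let $\mathcal F$ record the breadth-first exploration of $G$ from $u$ up to the moment when $L_{J-1}$ has been found. This is a stopping time, because $k\ge1$. For $b\in L_{J-1}$ and an undiscovered vertex $v$, the pair $\{b,v\}$ is still unexposed. The variable
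$$U_{bv}=\delta^{bv}\cdot\mathbf 1[G-\{b,v\}\text{ is good}]$$
does not depend on $a_{bv}$. Since $p_{bv}\le1/2$,
$$\mathbf E[a_{bv}U_{bv}\mid\mathcal F]=\frac{p_{bv}}{1-p_{bv}}\,\mathbf E[(1-a_{bv})U_{bv}\mid\mathcal F]\le4dt_b\nu(v)\,\mathbf E\big[\delta(v)\mathbf 1[G\text{ is good}]\mid\mathcal F\big].$$

Fix $K$. Let $F''$ be the sum of $\pi_ba_{bv}U_{bv}$ over these pairs with $t_v\le Ks_k$. Item 3 of Lemma 11 holds for every good graph, so it also holds under the conditioning. Hence
$$\mathbf E[F''\mid\mathcal F]\le Cd\,Y_{J-1}(Ks_k)^{h-\alpha}\big(\varepsilon+(T_1/s_k)^{(h-\alpha)/2}\big).$$
By (10), we have $dY_{J-1}s_k^{h-\alpha}=O_P(Rs_k\Pi_k)$. By (9), (11) and regularity, the right-hand side is therefore $o_P(B_k)$. Markov's inequality gives $F''=o_P(B_k)$.

By (10) and Lemma 11, the probability that $F'\ne F''$ tends to zero as first $n$ and then $K$ tend to infinity. This proves (15). □

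## 5 Technical lemmas

### 5.1 Proof of Lemma 11

We use the following consequence of [2, Corollary 3.12 and Remark 3.13].

**Fact 12.** *Let a symmetric $n\times n$ matrix have independent centred entries on and above the diagonal, each of absolute value at most $1$. Suppose that the variances in each row sum to at most $v$. Then with probability at least $1-n^{-2}$ its norm is at most $C(\sqrt v+\sqrt{\log n})$, for an absolute constant $C$.*

Let $\Delta=M-\mathbf E[M]$. For each power of two $s$ with $1\le s\le T$, let $I_s=\{v:s\le t_v<2s\}$. Lemma 1 gives $\|y_{1|I_s}\|^2\le CNs^{h-\alpha}$. Call a graph *$K$-good* if for all these $s$
$$\|\Delta\|\le K\sqrt{dT^h},\qquad \|\Delta_{I_s\times V}\|\le K\sqrt{ds^h+dT^hs^{h-1-\alpha}},\qquad \|\Delta y_{1|I_s}\|\le Kds^{h-\alpha}\|y_1\|. \tag{16}$$

The variances in row $u$ of $\Delta$ sum to at most $2dt_u^h$. Those in the columns $I_s$ sum to at most $Cdt_u^hs^{h-1-\alpha}$. Apply Fact 12 to $\Delta$, and to the matrix that retains only the entries with at least one index in $I_s$. This gives the first two bounds in (16) for a constant $K\ge1$. The logarithm is absorbed because both square roots are at least $T^c$.

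For the third bound, the entries within a row are independent, so
$$\mathbf E\|\Delta y_{1|I_s}\|^2\le Cds^h\cdot Ns^{h-\alpha}.$$
By (3) and Markov's inequality, the bound fails with probability $O(s^\alpha/\Lambda)=O(\varepsilon^2)$. There are $O(\log n)$ values of $s$, so $G$ is $K$-good with high probability.

Deleting an edge changes $\Delta$ by a matrix of norm at most $1$. As $\|y_{1|I_s}\|=o(ds^{h-\alpha}\|y_1\|)$, the resulting graph is $2K$-good. We define *good* to mean $2K$-good, and check the four items.

*Item 1.* The eigenvalue bounds follow from (3), (16) and Weyl's inequality. For the eigenvectors we use a consequence of the spectral theorem. Suppose that all eigenvalues of a symmetric matrix $M'$, except the one belonging to $x'$, are at distance at least $c\Lambda$ from $\lambda$. Then for every $x$
$$\operatorname{dist}(x,\mathbb Rx')\le\|M'x-\lambda x\|/(c\Lambda). \tag{17}$$
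Apply this with $M'=M$, $x=y_i$ and $\lambda=\Lambda_i$.

*Item 2.* A row of $\mathbf E[M]$ has squared norm at most $4dT^2\Lambda/N\le\Lambda\le dT^h$. A row of $\Delta$ has norm at most $\|\Delta\|$. Now use (3).

*Item 3.* Put
$$E_s=\sum_{v\in I_s}\nu(v)\delta_i(v)=\frac1N\sum_{v\in I_s}y_1(v)\,|x_i(v)-y_i(v)|.$$
The eigenvector equation and item 1 give
$$x_i(v)-y_i(v)=O(\varepsilon)y_1(v)+(\Delta x_i)(v)/\lambda_i.$$
By Cauchy–Schwarz, (3) and (16),
$$E_s\le Cs^{h-\alpha}\Big(\varepsilon+\sqrt{(s^\alpha+T^h/s)/\Lambda}\Big)\le Cs^{h-\alpha}\big(\varepsilon+\sqrt{T_1/s}\big).$$

For small $s$ we need a second bound. Entrywise we have $\lambda_i|x_i|\le M|x_i|$. The formula for $\mathbf E[M]$ and (16) give $\|My_{1|I_s}\|\le Cds^{h-\alpha}\|y_1\|$. Hence
$$\frac1N\sum_{v\in I_s}y_1(v)|x_i(v)|\le\frac{\|My_{1|I_s}\|\cdot\|y_1\|}{N\lambda_i}\le Cs^{h-\alpha},$$
and so $E_s\le Cs^{h-\alpha}$. Since $h-\alpha<1$, the two bounds together give
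$$E_s\le Cs^{h-\alpha}\big(\varepsilon+(T_1/s)^{(h-\alpha)/2}\big).$$
Summing the geometric series proves item 3.

*Item 4.* Let $M'$ and $x_i'$ belong to the graph without the edge. Then
$$\|M'x_i-\lambda_ix_i\|\le(t_bt_v)^{-\gamma}(|x_i(b)|+|x_i(v)|).$$
The vectors $x_i$ and $x_i'$ have equal norms, and both are close to $y_i$. By (17), $\|x_i-x_i'\|$ is at most $C/\Lambda$ times this residual. Multiplying by $t_v^{-\gamma}$ gives the claim. □

We now prove the two observations of Subsection 1.3.

If $d/T^{\rho_1}\to\infty$, then $T_1\to0$. A vertex with the wrong sign has $\delta_2(v)\ge1$. For each constant $s$, item 3 shows that only $o(n)$ such vertices have $t_v\le s$. At most $ns^{-1-\alpha}$ vertices are heavier, so the overlap is $1-o(1)$.

If instead $(3-\beta)/2\le\gamma\le1$, then $h\le\alpha$. Hence $\Lambda\ge cd$ and $\|y_2\|^2=O(n\log n)$. For $d\ge T^{\max\{h,0\}+\eta}$, Fact 12 gives $\|\Delta\|^2\le CdT^{\max\{h,0\}}$. Then (17) gives $\|x_2-y_2\|^2=O(T^{-\eta}n\log n)=o(n)$. As $|y_2(v)|\ge1$, only $o(n)$ signs are wrong.

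### 5.2 Proof of Lemma 6

In Case A, (2) gives $T_k\to\infty$ and $T_{k+1}\to0$, and we have $d\to\infty$. Let $\mathcal S_n$ consist of the roots with $t_u\le\sqrt{T_k}$. Definition 5 holds with $\Pi=t_u^{-g}$ and $R=1$.

In Case B put
$$j=\Big\lfloor\log_{1/\alpha}\frac{\log T}{\log 2d}\Big\rfloor,\qquad \Pi=\prod_{\ell\le\ell_0}W_\ell^{-g},\qquad R=\mathrm e^{j^2}.$$
Then $j\to\infty$ and $j=O(\log\log n)$. We show that with high probability $\ell_0\le j^2$, and that either $W_{\ell_0}=0$ or
$$\mathrm e^{j^3}T_{k+1}\le W_{\ell_0}\le \mathrm e^{-j^3}T_k\qquad\text{and}\qquad Y_{\ell_0}\le R\,W_{\ell_0}\Pi. \tag{18}$$
These conditions define $\mathcal S_n$. They imply regularity: we always have $\pi_b\ge\Pi$ on $L_{\ell_0}$, while $R=T^{o(1)}$ and $T_{k+1}=T^{\alpha^{k+1}+o(1)}$.

**One step.** For $1\le s\le T$, the probability that there is no child of weight at least $s$ gives
$$\mathbf{Pr}[W_{\ell+1}<s\mid L_\ell]\le\exp(-c\,dW_\ell s^{-\alpha}). \tag{19}$$
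If $W_{\ell+1}>0$, put
$$\zeta_\ell=\log\frac{W_{\ell+1}}{f(W_\ell)},\qquad K_{\ell+1}=W_{\ell+1}^{-h}\sum_{v\in L_{\ell+1}}t_v^h\ \ge1 .$$
A nonempty generation has weight at least $1$. So for $0<W_\ell\le T_1$, integrating the tails (8) and (19) gives
$$\mathbf E\big[\,|\zeta_\ell|+\log K_{\ell+1};\ W_{\ell+1}>0\ \big|\ L_\ell\big]\le C. \tag{20}$$

If $W_\ell\to\infty$ and $W_\ell=o(T_1)$, then Lemma 1 gives $dW_\ell\Psi_\alpha(\xi/f(W_\ell))\to\Gamma(1-\alpha)\xi^\alpha$. In this situation the next generation is nonempty with high probability, and the conditional law of $\zeta_\ell$ converges to that of a variable $\zeta$ without atoms.

**The length of the stem.** Call a step successful if $W_{\ell+1}\ge2(dW_\ell)^{1/\sqrt\alpha}$. By (19), a step before $\ell_0$ fails with probability at most $\exp(-cW_\ell^{1-\sqrt\alpha})$.

Each success at least doubles the weight. Hence from any state, with probability bounded away from zero, all steps until $\ell_0$ succeed. A run of $2j+3$ successes would take the weight beyond $T$. Therefore $\ell_0=O_P(j)$.

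**The bound on $Y_{\ell_0}$.** Forget the labels and condition on the list of weights in every generation. Each individual then chooses its parent independently, with probability proportional to weight. When $W_{\ell_0}>0$, the conditional expectation of $Y_{\ell_0}$ is therefore
$$W_{\ell_0}\prod_{\ell\le\ell_0}\frac{\sum_{b\in L_\ell}t_b^h}{W_\ell}=W_{\ell_0}\,\Pi\prod_{1\le\ell\le\ell_0}K_\ell .$$
By (20) and $\ell_0=O_P(j)$, the logarithm of the last product is $O_P(j)$. Markov's inequality gives the second part of (18).

**The overshoot.** Let $\tau_i$ be the first $\ell$ with $W_\ell=0$ or $W_\ell>T_i$. Here $i\ge1$ may depend on $n$, provided that $T_i\to\infty$.

Consider a state $0<w\le T_i$. By (8), the next weight exceeds $KT_{i-1}$ with probability at most $CK^{-\alpha}w/T_i$. By (19), it exceeds $T_i$ with probability at least $cw/T_i$. Summing over the time of the step, we get
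$$\mathbf{Pr}[W_{\tau_i}>KT_{i-1}]\le CK^{-\alpha}+o(1). \tag{21}$$
The $o(1)$ accounts for a root of weight above $T_i$.

**Avoiding the thresholds.** For $w>0$ write $\widehat w=\log w+(\log d)/(1-\alpha)$. Then
$$\widehat W_{\ell+1}=\widehat W_\ell/\alpha+\zeta_\ell,\qquad \widehat T_i=\alpha^i\widehat T. \tag{22}$$
The set $\mathcal T=\{\alpha^l\widehat T:l\in\mathbb Z\}$ is invariant under multiplication by $\alpha$. We show that $\widehat W_{\ell_0}$ is far from $\mathcal T$.

Let $m=\lfloor j/2\rfloor$. Fix a large constant $K$, and then a large constant $i$. We have $\widehat T_m\ge\alpha^{-j/2}\log2d$, so $T_{m+i}\to\infty$. Put $\tau=\tau_{m+i}$ and suppose that $W_\tau>0$. By (21), with high probability $T_{m+i}<W_\tau\le T_{m+i-2}$.

Condition on such a value. The next $i$ increments converge jointly to independent copies of $\zeta$. By (22),
$$\widehat W_{\tau+i}=\alpha^{-i}\widehat W_\tau+\sum_{l<i}\alpha^{-(i-1-l)}\zeta_{\tau+l},\qquad \widehat T_m<\alpha^{-i}\widehat W_\tau\le\widehat T_{m-2}.$$
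The sum is $O_P(1)$, and $\widehat T_m\to\infty$. So with high probability $\tau+i<\ell_0$ and $\widehat W_{\tau+i}+K\le\widehat T_{m-3}$. Also, the only points of $\mathcal T$ that can be within $2K$ of $\widehat W_{\tau+i}$ are $\widehat T_m$, $\widehat T_{m-1}$ and $\widehat T_{m-2}$.

In the limit the first summand is independent of the others. Hence
$$\mathbf{Pr}\big[\operatorname{dist}(\widehat W_{\tau+i},\mathcal T)\le2K\big]\le3\sup_x\mathbf{Pr}\big[|\zeta-x|\le2K\alpha^{i-1}\big]+o(1).$$
Since $\zeta$ has no atoms, this is at most $1/K+o(1)$ for large $i$.

Now let $l_0=\ell_0-\tau-i$. When $W_{\ell_0}>0$, (22) gives
$$\big|\alpha^{l_0}\widehat W_{\ell_0}-\widehat W_{\tau+i}\big|\le\sum_{l<l_0}\alpha^{l+1}|\zeta_{\tau+i+l}|.$$
By (20), the probability that $W_{\ell_0}>0$ and this sum exceeds $K$ is $O(1/K)$.

Outside events of total probability $O(1/K)+o(1)$, a surviving tree therefore has two properties. First, $\alpha^{l_0}\widehat T_{k+1}<\widehat T_{m-3}$, so $l_0\ge m-k-3$. Second,
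$$\operatorname{dist}(\widehat W_{\ell_0},\mathcal T)\ge K\alpha^{-l_0}\ge j^3$$
for large $n$. As $K$ was arbitrary, with high probability either $W_{\ell_0}=0$ or this distance is at least $j^3$.

Finally $\ell_0=\tau_{k+1}$, so on survival (21) gives $\widehat T_{k+1}<\widehat W_{\ell_0}\le\widehat T_k+O_P(1)$. Together with the distance bound, this proves the first part of (18). □
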